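\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ds}{D_{\star}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A Max-Flow Formula for Linear Distributed\\[2pt]
Regression on Arbitrary Known Schedules}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
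\end{center}
\medskip

\begin{abstract}
\noindent
Processors acquire $N$ observations over time and exchange messages of limited
size according to an arbitrary directed, time-varying schedule, known in
advance. We determine, up to constants independent of the schedule, the minimax
risk of linear schemes for estimating a H\"older regression function at a given
processor, under uniform design and bounded response. The risk is governed by
the expected number $\kappa(D)$ of observations that must be drawn at random
before their locations can send a flow of value $D$ to that processor. The lower
bound holds on every schedule when the mixing coefficients do not depend on the
design, and for all linear schemes when data arrive in large enough batches.
The optimal scheme computes a convex combination with matrix weights, using
network coding and a Brascamp--Lieb change of basis. On some schedules, every
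linear consensus-type scheme that treats query points separately is worse by a
power of $N$. For the mean of a random vector with bounded second moment, the
same function $\kappa$ gives the optimal risk among all schemes, linear or not,
up to a bandwidth factor of the order of the depth of the schedule times a
logarithm.
\end{abstract}

\section{Introduction}
A statistical procedure that runs on a network rarely gets to choose when, and
how much, its processors communicate. At least three constraints come into play:
\begin{enumerate}[$(i)$]
\item Links are one-way and intermittent, and messages arrive late, so that some
observations reach a given processor along many routes and others along none;
\item Messages and memories may be much smaller than the description of a
nonparametric estimate;
\item Data are acquired online and at unequal speeds, and an observation can
only use the links that open after its arrival.
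\end{enumerate}
Together, these constraints make up what we call a \emph{schedule}. The basic
statistical question is how accurate an estimate a given schedule can support.
\medskip

\citet{BiZe14} studied regression in such an environment. Working in the
asynchronous model of \citet{TsBeAt86}, they let each processor run the
recursive estimate of \citet{Re77} and average it with delayed values from other
processors, and they proved consistency under connectivity and bounded-delay
conditions. They also point out that bandwidth limits the number of processors
that can usefully take part, and that the communication graph must be chosen
accordingly. Their theory gives no rate, however. It therefore cannot compare
two schedules, or tell whether averaging makes good use of one.
\medskip

We answer both questions for schemes that are linear in the responses, when the
schedule is known. Suppose that $N$ copies of $(\bX,Y)$ are spread over the
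schedule, with $\bX$ uniform on $[0,1]^d$ and $Y$ bounded, and that one
processor must estimate $r(\bx)=\E[Y|\bX=\bx]$, which has H\"older smoothness
$\beta$. Draw observations uniformly at random, with replacement, until the
places and times at which they were acquired can jointly send a flow of value
$D$ to that processor. Let $\kappa(D)$ be the expected number of draws.
Theorem~\ref{main} states that the minimax $L^2$ risk is of order
$$\Ds^{-2\beta/d},\qquad\mbox{where}\quad
\Ds=\min\big\{D\geq 1:\ \kappa(D)\,D^{1+2\beta/d}\geq N\big\},$$
with constants that do not depend on the schedule. Thus $N/\kappa(D)$ plays the
role of the sample size available for $D$ coefficients. For centralized data
$\kappa\equiv1$, and the classical rate $N^{-2\beta/(2\beta+d)}$ reappears. The
lower bound needs no condition on the schedule if the mixing coefficients do not
depend on the design. If they do, it needs a condition on the size of the data
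batches.
\medskip

The upper bound may come as a surprise, because the flows that define $\kappa$
are never asked to share the links. It is enough that each small random sample
could use the network on its own. A single linear scheme then delivers an
average of all the data, with weights that are positive semidefinite matrices
summing to the identity. Such a scheme mixes different coefficients of $r$ in
one message, and this cannot be avoided: Theorem~\ref{gap} gives schedules on
which the centralized rate is attainable, while every linear scheme that
averages query point by query point loses a power of $N$. Finally,
Theorem~\ref{bits} removes the restriction to linear schemes in a neighboring
problem, the estimation of a vector mean under a second moment bound. There,
$\kappa$ governs all schemes with messages counted in bits, up to a bandwidth
factor of the order of the depth of the schedule times a logarithm.
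\medskip

For a star-shaped network with bit constraints, the minimax rates of
nonparametric estimation are due to \citet{ZhLa18} and \citet{SzZa20}. For
general networks, \citet{AyShDa10} and \citet{XuRa17} give cut-based lower
bounds for function computation, and \citet{Ty26} analyzes bandwidth-constrained
stochastic optimization through minimum cuts of an undirected graph. The closest
earlier work is that of \citet{GoGa12}, who introduced linear estimation over a
directed acyclic network with a limited number of reals per edge, for general
covariances and several receivers. They obtain a locally convergent design
method and cut-set lower bounds, which are not shown to match. We treat one
receiver and a common signal and, to our knowledge, give the first matching
bounds for all directed acyclic networks in that case. Our proofs combine two
known tools. One is algebraic network coding
\citep{AhCaLiYe00,KoMe03,Ho06}. The other is the variational argument that puts
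a family of subspaces in isotropic, or Brascamp--Lieb, position
\citep{Ba98,Fo02,BCCT08}. The use of a random sample to measure how many
spanning sets a structure contains goes back to \citet{Ka98} for matroids.
\medskip

The results have three limits. The schedule must be known when the scheme is
designed, whereas the procedure of Biau and Zenine needs no such knowledge. The
scheme is tuned to one output processor at one time. And we have not been able
to extend the regression lower bound to nonlinear schemes.
\medskip

Section 2 defines schedules and schemes, and Section 3 states the three
theorems. Section 4 describes the optimal scheme and works out examples. All
proofs are in Section 5.

\section{A model for distributed regression}
A \emph{schedule} is a finite directed acyclic graph $(V,E)$, together with an
output node $o$ that has no outgoing edge, a capacity
$b_e\in\{1,2,\hdots\}\cup\{\infty\}$ for each edge, and a batch size $n_v\geq0$
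for each node. Node $v$ holds $n_v$ observations. The $N=\sum_v n_v\geq 2$
observations $(\bX_i,Y_i)$ are independent copies of $(\bX,Y)$, and we call the
collection of all $\bX_i$ the \emph{design}. Nodes act in topological order.
After reading its batch and its incoming edges, a node writes $b_e$ real numbers
on each outgoing edge $e$ (any finite amount if $b_e=\infty$). Node $o$ returns
an estimate $\hat r\in L^2([0,1]^d)$. The \emph{depth} $h$ is the largest number
of finite-capacity edges on a path, or $1$ if there is no such edge.
\medskip

To represent an asynchronous system, take a node $(i,t)$ for processor $i$ at
time $t$. The edge from $(i,t)$ to $(i,t+1)$ has the capacity of the processor's
memory. A message sent by $j$ at time $\tau$ and read by $i$ at time $t>\tau$ is
an edge from $(j,\tau)$ to $(i,t)$. A broadcast is an edge to an extra node,
which is joined to each recipient with infinite capacity. Idle processors,
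crashes and lost messages appear as empty batches and missing edges. We assume
neither connectivity nor bounded delays.
\medskip

We consider three classes of schemes.
\begin{itemize}
\item A scheme is \emph{linear} if, given the design, everything that a node
writes or returns is a linear function of the responses in its batch and of the
numbers it has read. The coefficients may depend on the schedule and on the
whole design.
\item A linear scheme is \emph{oblivious} if the coefficients of $Y_i$ depend on
the design only through $\bX_i$, and the coefficients of the numbers read are
deterministic.
\item A linear scheme is an \emph{averaging scheme} if each number written has a
label $k$, each node $v$ forms one linear statistic $\zeta_{v,k}$ of its
responses per label, and a number with label $k$ written by $v$ is a linear
combination of $\zeta_{v,k}$ and of numbers with label $k$ read by $v$. The
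output may combine all labels.
\end{itemize}
One may think of a label as a query point or as the index of a coefficient. The
procedure of \citet{BiZe14}, run at finitely many query points and followed by
linear interpolation, is an averaging scheme. It is not oblivious.
\medskip

For $S\subset V$, let $F(S)$ be the value of a maximum flow from $S$ to $o$,
with unlimited supply at the nodes of $S$. Equivalently, $F(S)$ is the least
total capacity of a set of edges that meets every path from $S$ to $o$. We have
$F(\emptyset)=0$, and $F(S)=\infty$ if $o\in S$. Let $v_1,v_2,\hdots$ be
independent nodes with $\Pb(v_i=v)=n_v/N$. For an integer $D\geq1$, set
\begin{equation}\label{kappa}
K_D=\inf\big\{k\geq1: F(\{v_1,\hdots,v_k\})\geq D\big\},\qquad
\kappa(D)=\E K_D\in[1,\infty].
\end{equation}
The function $\kappa$ is nondecreasing.

\section{Assumptions and main results}
Fix $\beta>0$ and $L>0$. Unless stated otherwise, $c$ and $C$ denote positive
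constants that depend only on $(\beta,L,d)$ and may change from line to line.
\begin{ass}[Regression model]
The variable $\bX$ is uniform on $[0,1]^d$ and $|Y|\leq1$. The partial
derivatives of $r$ of order $\lceil\beta\rceil-1$ are H\"older continuous with
exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
\end{ass}

The \emph{maximal risk} of a scheme is the supremum of $\E\int(\hat r-r)^2$ over
the distributions allowed by Assumption {\bf 1}. We write $R_{\rm lin}$,
$R_{\rm obl}$ and $R_{\rm av}$ for its infimum over linear, oblivious and
averaging schemes.

\begin{ass}[Batch size]
For every node, either $n_v=0$ or $n_v\geq N^{d/(2\beta+d)}\log N$.
\end{ass}

Assumption {\bf 2} is used only in lower bounds for schemes that are not
oblivious. Some condition of this kind is needed, since such a scheme is told
the design for free and can convey a small batch by forwarding its responses.
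Recall that
$$\Ds=\min\big\{D\geq 1:\ \kappa(D)\,D^{1+2\beta/d}\geq N\big\},$$
and note that $\Ds\leq\lceil N^{d/(2\beta+d)}\rceil$.

\begin{theo}\label{main}
Under Assumption {\bf 1}, every schedule satisfies
$$c\,\Ds^{-2\beta/d}\leq R_{\rm obl}\leq C\,\Ds^{-2\beta/d}.$$
If Assumption {\bf 2} holds, the same bounds are true for $R_{\rm lin}$. On
every schedule, the upper bound is also attained by a rounded scheme in which
each number on a finite-capacity edge is a word of at most $Ch\log(N+|E|)$ bits.
\end{theo}

\begin{rem}\label{burnin}
Suppose that the schedule comes from processors with unlimited memory. Then
Assumption {\bf 2} may be replaced by a burn-in condition: every processor that
holds data acquires at least $N^{d/(2\beta+d)}\log N$ observations, and does so
before it first transmits. Later observations may arrive one at a time.
\end{rem}

The theorem reduces the statistical evaluation of a schedule to maximum flow
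computations. In particular, $\kappa(D)$ is easy to simulate. Give each node an
independent exponential clock of rate $n_v/N$, and find the first time $T$ at
which the nodes that have rung have flow at least $D$. By (\ref{nbu}) below and
Markov's inequality, every median of $T$ is within a factor $2$ of $\kappa(D)$.
\medskip

The next result shows that averaging can fall well short of this benchmark, even
with arbitrary signed weights chosen with full knowledge of the schedule and of
the design.

\begin{theo}\label{gap}
Under Assumption {\bf 1}, there exist $\delta=\delta(\beta,d)>0$ and schedules
of depth $2$, with $N$ arbitrarily large and satisfying Assumption {\bf 2}, such
that
$$R_{\rm obl}\leq C\,N^{-2\beta/(2\beta+d)}\qquad\mbox{and}\qquad
R_{\rm av}\geq c\,N^{\delta}\,N^{-2\beta/(2\beta+d)}.$$
\end{theo}

For the last theorem, the $N$ observations are independent copies of a random
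vector $\bZ\in\R^D$, and node $o$ must estimate $\theta=\E\bZ$. This is the task
of averaging stochastic gradients under a variance bound. The maximal risk is
now the supremum of $\E\|\hat\theta-\theta\|^2$ over all distributions with
$\E\|\bZ\|^2\leq1$. Nodes may apply arbitrary, possibly randomized, functions.
An edge \emph{carries $b$ bits} if its message takes at most $2^b$ values.

\begin{theo}\label{bits}
Fix a schedule and $D\geq1$, and put
$\rho=\min\{1,\kappa(\lceil D/4\rceil)/N\}$.
\begin{enumerate}[{\bf (a)}]
\item Every scheme in which each edge $e$ carries $b_e$ bits has maximal risk at
least $\rho/512$.
\item There is a scheme with maximal risk at most $36\rho$ in which each edge
$e$ carries at most $Ch\log(N+D+|E|)\,b_e$ bits, where $C$ is an absolute
constant.
\end{enumerate}
\end{theo}

\section{Implementation and examples}
\subsection{The scheme}\label{scheme}
We describe how to estimate the mean $\theta$ of a vector $\bZ\in\R^D$ when
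$\kappa(D)<\infty$. For regression, $\bZ=Y\varphi(\bX)$, where
$\varphi=(\varphi_1,\hdots,\varphi_D)$ is an orthonormal family. From now on,
sums over $v$ run over the nodes with $n_v>0$.
\medskip

Reduce every finite capacity to at most $D$, which does not change
$\min\{F,D\}$. Split each finite-capacity edge $e$ into $b_e$ \emph{slots}, each
holding one number, and attach $D$ \emph{terminal slots} to $o$. Edges of
infinite capacity forward everything. Call a slot \emph{accessible} from a node
$v$ if it is written by $v$, or by a node that $v$ reaches through edges of
infinite capacity. Say that $\sigma$ \emph{precedes} $\sigma'$ if $\sigma'$ is
accessible from the node that reads $\sigma$.
\medskip

Each node $v$ with data injects a vector $u_v$, which has one coordinate for
each slot accessible from $v$. The slots take the values
$$x_{\sigma'}=\sum_{\sigma\ \mathrm{precedes}\ \sigma'}\alpha_{\sigma\sigma'}x_\sigma
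+\sum_{v:\ \sigma'\ \mathrm{accessible\ from}\ v}u_{v,\sigma'},$$
where the $\alpha_{\sigma\sigma'}$ are generic real coefficients. The terminal
slots then hold $\sum_vT_vu_v$, for certain matrices $T_v$ with $D$ rows.
\medskip

It remains to choose the injections. Fix $\gamma>1$, put
$w_v=\gamma\kappa(D)n_v/N$, and let $A$ be a positive definite solution of
\begin{equation}\label{fixed}
\sum_v w_v\,T_v\big(I+T_v^\top AT_v\big)^{-1}T_v^\top=A^{-1}.
\end{equation}
Lemma~\ref{scaling} shows that one exists. Node $v$ computes the average $z_v$
of $\bZ$ over its batch and injects
$$u_v=w_v\big(I+T_v^\top AT_v\big)^{-1}T_v^\top A^{1/2}z_v.$$
Node $o$ multiplies the terminal slots by $A^{1/2}$. With
$M_v=A^{1/2}T_vT_v^\top A^{1/2}$ and $B_v=w_vM_v(I+M_v)^{-1}$, the result is
\begin{equation}\label{convex}
\hat\theta=\sum_vB_vz_v,\qquad\mbox{where}\quad
0\preceq B_v\preceq w_vI\quad\mbox{and}\quad\sum_vB_v=I.
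\end{equation}
This is a convex combination with matrix weights, in which no batch weighs more
than $\gamma\kappa(D)$ times its share of the data, in any direction. The
coefficients $\alpha_{\sigma\sigma'}$ can be drawn at random locally. Only the
injections and the final multiplication depend on the schedule as a whole.

\subsection{Examples}
Below, $\asymp$ hides constants depending on $(\beta,L,d)$.
\medskip

\noindent{\bf The star.} Each of $M$ processors holds $t$ observations and sends
$b$ numbers to $o$. Then $F(S)=b|S|$ for a set $S$ of processors, and
$\kappa(D)$ is the time for a coupon collector to see $\lceil D/b\rceil$ coupons
out of $M$. It is of order $\max\{1,D/b\}$ for $D\leq b\lceil M/2\rceil$, and
infinite for $D>Mb$. Hence
$$R_{\rm obl}\asymp(Mt)^{-\frac{2\beta}{2\beta+d}}+(Mtb)^{-\frac{\beta}{\beta+d}}
+(Mb)^{-\frac{2\beta}{d}}.$$
For $d=1$, these are the three regimes of \citet{ZhLa18}, with real numbers in
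place of bits.
\medskip

\noindent{\bf The ring.} The following is an idealized version of the
architecture in \citet{BiZe14}. There are $M\geq2$ processors with unlimited
memory on a directed ring, each acquiring one observation per time step. Every
$\tau$ steps, each sends $b$ numbers to its successor. The output is one
processor at time $t=q\tau$, with $q\geq4$.

An observation acquired in the first $q/4$ periods, within distance $q/4$ of the
output, has flow at least $bq/2$ on its own, by pipelining. An observation at
distance more than $q$ has no path to the output. Thus
$N/\kappa(D)\asymp t\min\{M,q\}$ for $D\leq bq/2$. For $D>bq$, only the output
processor's own data suffice, and $N/\kappa(D)=t$. Therefore
$$R_{\rm obl}\asymp\big(t\min\{M,q\}\big)^{-\frac{2\beta}{2\beta+d}}
+\big(bq+t^{\frac{d}{2\beta+d}}\big)^{-\frac{2\beta}{d}}.$$
The rate of the pooled sample is reached once there have been $M$ exchanges and
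each link has carried $(Mt)^{d/(2\beta+d)}$ numbers. Beyond that point, more
frequent communication improves at most the constant.

\section{Proofs}
\subsection{Some preliminary results}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for
the Frobenius norm. In the setting of Section~\ref{scheme}, put
$G_S=\sum_{v\in S}T_vT_v^\top$. The first lemma is the standard algebraic form
of the max-flow theorem \citep{KoMe03,Ho06}.

\begin{lem}\label{code}
If $F(S)\geq D$, then some $D$ columns of the matrices $T_v$, $v\in S$, have a
determinant that is a nonzero polynomial of degree at most $Dh$ in the
coefficients $\alpha_{\sigma\sigma'}$.
\end{lem}
\begin{proof}
The column attached to a slot $\sigma$ lists, for each terminal slot, the sum
over all chains of slots from $\sigma$ to that terminal slot of the product of
the coefficients along the chain. Its entries have degree at most $h$. An
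integral flow of value $D$ splits into $D$ paths. These give $D$ disjoint chains
of slots, each starting at a slot accessible from $S$ and ending at its own
terminal slot. Set the coefficients equal to $1$ along these chains and to $0$
elsewhere. The columns of the $D$ starting slots then form a permutation matrix.
\end{proof}

The next lemma is the key step. The function minimized in its proof is a
regularized Brascamp--Lieb functional \citep[see][]{BCCT08}, and the random set
is what makes it coercive.

\begin{lem}\label{scaling}
Let $S$ be a random set of nodes with data, such that $G_S$ is invertible with
probability at least $\pi$. Suppose that $w_v\geq\gamma\,\Pb(v\in S)$ for all
$v$, where $\gamma\pi>1$. Then (\ref{fixed}) has a positive definite solution.
\end{lem}
\begin{proof}
For positive definite $A$, define
$$\Phi(A)=\sum_vw_v\log\det\big(I+T_v^\top AT_v\big)-\log\det A.$$
Let $\varepsilon>0$ be the smallest eigenvalue found among the finitely many
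invertible matrices $G_S$. We have $\det(I+T_v^\top AT_v)=\det(I+M_v)\geq1$. By
technical Lemma~\ref{tech} at the end of the section,
\begin{align*}
\sum_vw_v\log\det(I+M_v)&\geq\gamma\,\E\sum_{v\in S}\log\det(I+M_v)\\
&\geq\gamma\,\E\log\det\big(I+A^{1/2}G_SA^{1/2}\big)
\geq\gamma\pi\log\det(I+\varepsilon A).
\end{align*}
So, if $\lambda_1,\hdots,\lambda_D$ are the eigenvalues of $A$,
$$\Phi(A)\geq\sum_{i=1}^D\big[\gamma\pi\log(1+\varepsilon\lambda_i)-\log\lambda_i\big].$$
Since $\gamma\pi>1$, each term is bounded below, and tends to infinity as
$\lambda_i\to0$ or $\lambda_i\to\infty$. Hence $\Phi$ attains its minimum at a
positive definite matrix. Equation (\ref{fixed}) says that its gradient vanishes
there.
\end{proof}

\begin{pro}\label{upper}
Let $\bZ\in\R^D$ have covariance matrix $\Sigma$, and suppose that
$\kappa(D)<\infty$. For generic coefficients and every $\gamma>1$, the scheme of
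Section~\ref{scheme} is well defined and unbiased, and
$$\E\|\hat\theta-\theta\|^2\leq\frac{\gamma\,\kappa(D)}{N}\,\tr\Sigma.$$
\end{pro}
\begin{proof}
Choose the coefficients outside the zero sets of the finitely many polynomials
given by Lemma~\ref{code}. Let $S=\{v_1,\hdots,v_{K_D}\}$, as in (\ref{kappa}).
Then $G_S$ is almost surely invertible. The event $[K_D\geq i]$ is independent
of $v_i$, so
\begin{equation}\label{wald}
\Pb(v\in S)\leq\sum_{i\geq1}\Pb(K_D\geq i)\,\frac{n_v}{N}=\kappa(D)\,\frac{n_v}{N}.
\end{equation}
Lemma~\ref{scaling} applies with $\pi=1$. Multiplying (\ref{fixed}) by $A^{1/2}$
on both sides gives $\sum_vB_v=I$, whence (\ref{convex}) and
$\E\hat\theta=\theta$. Finally, $B_v^2\preceq w_vB_v$ and the $z_v$ are
independent, so
$$\E\|\hat\theta-\theta\|^2=\sum_v\frac{\tr(\Sigma B_v^2)}{n_v}
\leq\sum_v\frac{w_v}{n_v}\tr(\Sigma B_v)=\frac{\gamma\,\kappa(D)}{N}\tr\Sigma.\qedhere$$
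\end{proof}

The matrix $A$ may be badly conditioned. The following version gives up half of
the dimensions in exchange for control of the precision.

\begin{pro}\label{words}
Let $\Gamma=N+D+|E|$. There is a scheme that writes at most $b_e$ words of
$O(h\log\Gamma)$ bits on each finite-capacity edge $e$, with an absolute implied
constant, and such that
$$\E\|\hat\theta-\theta\|^2\leq36\min\{1,\kappa(2D)/N\}$$
whenever $\bZ\in\R^D$ satisfies $\E\|\bZ\|^2\leq1$.
\end{pro}
\begin{proof}
Write $\kappa=\kappa(2D)$. If $\kappa>N$, return $0$. Otherwise, replace $\bZ$
by $\bZ\mathbf 1_{[\|\bZ\|\leq N]}$, which moves the mean by at most $1/N$.
Build the slots in dimension $2D$. Their number $\bar b$ is at most $2D(|E|+1)$.
\medskip

Let $S=\{v_1,\hdots,v_{K_{2D}}\}$, and draw the coefficients independently and
uniformly from $\{1,\hdots,4Dh\}$. By Lemma~\ref{code} and the Schwartz--Zippel
lemma, $G_S$ is invertible with probability at least $1/2$. Fix coefficients for
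which this remains true with respect to $S$ alone. By (\ref{wald}),
Lemma~\ref{scaling} applies with $\pi=1/2$, $\gamma=16$ and
$w_v=16\kappa n_v/N$. The $T_v$ are now integer matrices, and
$\Lambda=2+\sum_v\|T_v\|_F^2$ is at most $\Gamma^{O(h)}$.
\medskip

We claim that at least $D$ eigenvalues of $A$ are at most $\Lambda^3$. Put
$f(M)=\tr[M(I+M)^{-1}]$. Taking traces in $\sum_vB_v=I$ and using
Lemma~\ref{tech}, we obtain
$$2D=\sum_vw_vf(M_v)\geq16\,\E f\big(A^{1/2}G_SA^{1/2}\big).$$
Hence some invertible $G=G_S$ satisfies $f(A^{1/2}GA^{1/2})\leq D/4$. It follows
that $G^{1/2}AG^{1/2}$, which has the same spectrum as $A^{1/2}GA^{1/2}$, has at
most $D/2$ eigenvalues larger than or equal to $1$. Moreover, $\det G\geq1$ and
$\|G\|\leq\Lambda$, so at most $D/2$ eigenvalues of $G$ are below
$\Lambda^{-3}$. Suppose that $A$ had more than $D$ eigenvalues above
$\Lambda^3$. Intersecting spectral subspaces of $A$ and $G$, we would find a
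subspace of dimension more than $D/2$ on which
$$y^\top Ay\geq\Lambda^3\|y\|^2\geq\|G^{-1/2}y\|^2.$$
Setting $x=G^{-1/2}y$ contradicts the count of eigenvalues of
$G^{1/2}AG^{1/2}$, and the claim is proved.
\medskip

Thus there is a linear isometry $J:\R^D\to\R^{2D}$ with
$\|A^{1/2}J\|\leq\Lambda^{3/2}$. Run the scheme on the vectors $Jz_v$, and let
$o$ apply $J^\top A^{1/2}$. As in Proposition~\ref{upper}, the mean squared
error for the truncated mean is at most $16\kappa/N$. Now round each coordinate
of each $u_v$ to the nearest multiple of $\eta=(\Lambda^2N^2\sqrt{\bar b})^{-1}$.
The output moves by at most
$\Lambda^{3/2}\sum_v\|T_v\|\,\eta\sqrt{\bar b}\leq1/N$. The root mean squared
error is therefore at most $4\sqrt{\kappa/N}+2/N\leq6\sqrt{\kappa/N}$.

For every matrix $U$, one has $\|(I+U^\top U)^{-1}U^\top\|\leq1$. Hence
$\|u_v\|\leq w_v\|z_v\|\leq16N^2$ before rounding. The coefficients are
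integers, so every slot holds $\eta$ times an integer of absolute value at most
$\Gamma^{O(h)}$, which is transmitted exactly.
\end{proof}

We turn to the lower bounds. For subspaces $W$ and $U$, write
$\dim(U/W)=\dim(U+W)-\dim W$.

\begin{lem}\label{subspace}
Let $V_v$ be subspaces of $\R^{D'}$ such that
$\dim\sum_{v\in S}V_v\leq F(S)$ for all $S$. For each $D\geq1$, there is a
subspace $W$ with
$$\dim W<D\qquad\mbox{and}\qquad\sum_vn_v\dim(V_v/W)\leq\frac{ND'}{\kappa(D)}.$$
\end{lem}
\begin{proof}
Let $g$ be the minimum of $\sum_v(n_v/N)\dim(V_v/W)$ over the subspaces $W$ of
dimension less than $D$. Put $W_0=\{0\}$ and $W_i=V_{v_1}+\cdots+V_{v_i}$. On
the event $[K_D\geq i]$, we have $\dim W_{i-1}<D$. Given $v_1,\hdots,v_{i-1}$,
the expected increment $\dim W_i-\dim W_{i-1}$ is then at least $g$.
Consequently,
$$D'\geq\E\sum_{i\geq1}\mathbf 1_{[K_D\geq i]}\big(\dim W_i-\dim W_{i-1}\big)
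\geq g\sum_{i\geq1}\Pb(K_D\geq i).$$
The last sum is $\kappa(D)$. If it is infinite, then $g=0$.
\end{proof}

We use the usual family of bumps \citep[see, e.g.,][Chapter 3]{GyKoKr02}. Let
$D'=m^d$ for an integer $m\geq1$. Rescaling a smooth compactly supported
function to each of the $D'$ cubes of side $1/m$ gives orthonormal functions
$\psi=(\psi_1,\hdots,\psi_{D'})$ with disjoint supports and $\psi_k^2\leq CD'$.
For $\tau^2=cD'^{\,-1-2\beta/d}$ with $c$ small enough, and for
$\theta\in[-\tau,\tau]^{D'}$, the distribution with $Y\in\{-1,1\}$ and
$r=\sum_k\theta_k\psi_k$ satisfies Assumption {\bf 1}.

Given a linear scheme, put $\hat\theta=\int\hat r\,\psi$. Then
$\int(\hat r-r)^2\geq\|\hat\theta-\theta\|^2$, and
$$\hat\theta=\sum_vH_vy_v,$$
where $y_v\in\R^{n_v}$ is the vector of responses at $v$ and the matrices $H_v$
depend on the design.

\begin{lem}\label{lower}
Consider a linear scheme. Suppose either that it is oblivious, or that
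Assumption {\bf 2} holds and $D'\leq2^{d+3}N^{d/(2\beta+d)}$. Let $Q\geq0$.
Suppose that for each design there are subspaces $V_v$ and $W$ of $\R^{D'}$,
not depending on the design in the oblivious case, such that $V_v$ contains the
columns of $H_v$ and
$$\dim W\leq D'/4,\qquad\sum_vn_v\dim(V_v/W)\leq Q.$$
Then the maximal risk is at least $c\min\{D'^{\,-2\beta/d},\,D'^2/Q\}$.
\end{lem}
\begin{proof}
We first show that any $D'\times D'$ matrices $B_v$ with columns in $V_v$
satisfy
\begin{equation}\label{two}
\sum_v\frac{\|B_v\|_F^2}{n_v}+\tau^2\Big\|\sum_vB_v-I\Big\|_F^2
\geq\min\Big\{\frac{\tau^2D'}{16},\frac{D'^2}{4Q}\Big\}.
\end{equation}
We may assume that $\|\sum_vB_v-I\|_F^2\leq D'/16$. Let $P$ be the orthogonal
projection onto $W^\perp$. Then
$$\sum_v\tr(PB_v)\geq\tr P-\|P\|_F\,\Big\|\sum_vB_v-I\Big\|_F
\geq\frac{3D'}{4}-\frac{D'}{4}=\frac{D'}{2}.$$
The rank of $PB_v$ is at most $\dim(V_v/W)$, so
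$\tr(PB_v)\leq\sqrt{\dim(V_v/W)}\,\|B_v\|_F$. The Cauchy--Schwarz inequality
gives $D'^2/4\leq Q\sum_v\|B_v\|_F^2/n_v$, which proves (\ref{two}).
\medskip

Suppose that the scheme is oblivious. The column of $H_v$ attached to
observation $i$ is then $g_i(\bX_i)$, for a deterministic function $g_i$ with
values in $V_v$. At $\theta=0$, the responses are independent signs, so
$\E\|\hat\theta\|^2=\sum_i\E\|g_i(\bX)\|^2$. We may assume this to be finite.
Put $B_v=\sum_{i\ \mathrm{at}\ v}\E[g_i(\bX)\psi(\bX)^\top]$. By the Bessel and
Cauchy--Schwarz inequalities, the risk at $\theta=0$ is at least
$\sum_v\|B_v\|_F^2/n_v$. For general $\theta$, we have
$\E\hat\theta=\sum_vB_v\theta$. The squared bias, averaged over
$\theta\in\{-\tau,\tau\}^{D'}$, is thus $\tau^2\|\sum_vB_v-I\|_F^2$. Hence twice
the maximal risk is at least the left-hand side of (\ref{two}).
\medskip

In the second case, condition on the design, whose distribution does not depend
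on $\theta$. Let $\Psi_v$ be the matrix with rows $\psi(\bX_i)^\top$, for $i$ at
$v$, and put $B_v=H_v\Psi_v$. The same two computations show that twice the
maximal risk is at least
$$\E\Big[\sum_v\|H_v\|_F^2+\tau^2\Big\|\sum_vB_v-I\Big\|_F^2\Big].$$
The matrix $\Psi_v^\top\Psi_v$ is diagonal. Its $k$-th entry is at most $CD'$
times the number of points of batch $v$ in cube $k$. That number is binomial,
with mean $n_v/D'\geq2^{-d-3}\log N$. Chernoff's bound and a union bound over
the at most $ND'$ pairs $(v,k)$ show that, with probability at least $1/2$,
$\|\Psi_v\|^2\leq Cn_v$ for all $v$. On this event,
$\|H_v\|_F^2\geq\|B_v\|_F^2/(Cn_v)$, and (\ref{two}) applies again.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\emph{Upper bound.} By Taylor's formula and piecewise polynomial approximation
on a regular grid, for each $D\geq1$ there is an orthonormal family
$\varphi=(\varphi_1,\hdots,\varphi_D)$ whose span is within squared $L^2$
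distance $CD^{-2\beta/d}$ of every $r$ in the class. The vector
$\bZ=Y\varphi(\bX)$ has mean $\int r\varphi$, and $\E\|\bZ\|^2\leq D$.

If $\Ds\leq2$, the estimate $0$ will do. Otherwise, take
$D=\lfloor(\Ds-1)/2\rfloor\geq\Ds/4$. Since $2D<\Ds$, we have
$$\frac{\kappa(D)}{N}\leq\frac{\kappa(2D)}{N}<(2D)^{-1-2\beta/d}.$$
Apply Proposition~\ref{upper} with $\gamma=2$, and return
$\hat r=\sum_k\hat\theta_k\varphi_k$. This scheme is oblivious, and its risk is
at most
$$\frac{2D\kappa(D)}{N}+CD^{-2\beta/d}\leq C\Ds^{-2\beta/d}.$$
For the statement on words, apply Proposition~\ref{words} to $\bZ/\sqrt D$
instead, and note that $D\leq N$. The bound for $R_{\rm lin}$ follows from
$R_{\rm lin}\leq R_{\rm obl}$.
\medskip

\emph{Lower bound.} Let $D'$ be the smallest $d$-th power of an integer with
$D'\geq4\Ds$. Then $D'\leq2^{d+2}\Ds\leq2^{d+3}N^{d/(2\beta+d)}$. Fix a linear
scheme and a design. For each number $\sigma$ written on an edge, let
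$\xi_\sigma\in\R^{D'}$ be the change in $\hat\theta$ caused by adding $1$ to
that number and recomputing everything downstream. For $v\neq o$, let $V_v$ be
the span of the $\xi_\sigma$ over the numbers written by $v$, and let
$V_o=\R^{D'}$. The columns of $H_v$ lie in $V_v$. If the scheme is oblivious,
these subspaces do not depend on the design.

Let $E'$ be a set of edges, and let $U$ be the span of the $\xi_\sigma$ over the
numbers written on $E'$. We check, in reverse topological order, that
$V_v\subset U$ whenever $E'$ meets every path from $v\neq o$ to $o$. Consider a
number $\sigma$ on an edge $(v,w)$. If this edge is in $E'$, then
$\xi_\sigma\in U$. If not, then $w\neq o$ and $E'$ meets every path from $w$ to
$o$, so $\xi_\sigma\in V_w\subset U$. It follows that
$\dim\sum_{v\in S}V_v\leq F(S)$ for all $S$.

Lemma~\ref{subspace}, with $D=\Ds$, now shows that Lemma~\ref{lower} applies
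with $Q=ND'/\kappa(\Ds)$. By the definition of $\Ds$,
$$\frac{D'^2}{Q}\geq\frac{\Ds\,\kappa(\Ds)}{N}\geq\Ds^{-2\beta/d},$$
and the lower bound follows.\qed

\begin{proof}[Proof of Remark \ref{burnin}]
Let $m_0=\lceil N^{d/(2\beta+d)}\log N\rceil$. Cut the observations of each
processor into consecutive blocks of size $m_0$, with the last block absorbing
the remainder. Move each block to the node of its first observation. The new
schedule satisfies Assumption {\bf 2}. Since memory is unlimited, it can run
every linear scheme of the old one. Denote its function (\ref{kappa}) by
$\tilde\kappa$.

Replacing a node of $S$ by an earlier node of the same processor cannot decrease
$F(S)$, and all nodes of a processor up to its first transmission are
equivalent in this respect. So each of the first $m_0$ observations of old block
$j$ is at least as useful as new block $j+1$ and, when $j=1$, as new block $1$.
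These new blocks contain fewer than $3m_0$ observations in total. Let the draws
occur at the times of a Poisson process, of rate $3$ in the old schedule and of
rate $1$ in the new one. The two processes can then be coupled so that the old
schedule reaches flow $D$ no later than the new one. Hence
$\kappa\leq3\tilde\kappa$. The value of $\Ds$ for the new schedule is therefore
at most $3\Ds$, and Theorem~\ref{main} applies to it.
\end{proof}

\subsection{Proof of Theorem \ref{gap}}
The set system below is the one used by \citet{LiLa22}, following
\citet{ZoKh02}, to obtain an integrality gap for directed Steiner trees. The
link between such gaps and the advantage of network coding is due to
\citet{AgCh04}.
\medskip

Let $a$ be a large integer, and fix a ground set with $256a$ elements. Put
$$M=\binom{256a}{a},\quad D_0=\binom{255a}{a},\quad
b=\lceil M^{d/\beta}\rceil,\quad D=bD_0.$$
The schedule has a source for each $a$-subset $\sC$, two relays $\sB$ and $\sB'$
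for each $2a$-subset $\sB$, and an exit for each $a$-subset $\sA$. Its edges are
$$\sC\xrightarrow{\ \infty\ }\sB\xrightarrow{\ b\ }\sB'
\xrightarrow{\ \infty\ }\sA\xrightarrow{\ b\ }o,
\qquad\mbox{for }\sC\subset\sB\mbox{ and }\sA\subset\sB.$$
Each source holds $n=\lceil D^{1+2\beta/d}/M\rceil$ observations, and the other
nodes hold none. Thus $D^{1+2\beta/d}\leq N\leq2D^{1+2\beta/d}$ and
$\log N\leq Ca$. Since $n\geq D^{1+\beta/d}$, Assumption {\bf 2} holds for large
$a$.

Each source $\sC$ has $D_0$ edge-disjoint paths of capacity $b$, one through
each $\sB\supset\sC$ and the exit $\sB\setminus\sC$. Hence $\kappa(D)=1$ and
$\Ds\geq D$. Theorem~\ref{main} gives the bound on $R_{\rm obl}$.
\medskip

Now fix an averaging scheme and a design. Call a number $\sigma$ on the edge
$(\sB,\sB')$ \emph{live} if some exit $\sA\subset\sB$ sends to $o$ a number with
the same label, and in that case choose one such exit $\sA(\sigma)$. The
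statistic $\zeta_{\sC,k}$ can affect the output only if $k$ is the label of a
live number $\sigma$ on some edge $(\sB,\sB')$ with $\sB\supset\sC$. The rank of
$H_\sC$ is at most the number of such labels. We count them in two groups.

First, suppose that $|\sA(\sigma)\cap\sC|>a/4$. The number of exits that meet
$\sC$ in more than $a/4$ elements is at most
$$M\,2^a\,256^{-a/4}=M2^{-a}\leq D_0\Big(\frac{255}{254}\Big)^a2^{-a}\leq D_0e^{-a/8}.$$
Each carries at most $b$ labels, so this group contains at most $De^{-a/8}$
labels.

Second, suppose that $|\sA(\sigma)\cap\sC|\leq a/4$. For fixed $\sigma$, and
$\sC$ uniform among the $a$-subsets of $\sB$, the size of this intersection is
hypergeometric with mean $a/2$. By Hoeffding's inequality, it is at most $a/4$
with probability at most $e^{-a/8}$. There are $MD_0$ pairs $\sC\subset\sB$, and
$b$ numbers for each $\sB$. Summed over all sources, this group therefore
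contains at most $MDe^{-a/8}$ labels.
\medskip

Altogether, $\sum_\sC n\operatorname{rank}(H_\sC)\leq Q$, where
$Q=2NDe^{-a/8}$. Let $D'$ be the smallest $d$-th power of an integer with
$D'\geq De^{-a/32}$. Apply Lemma~\ref{lower} with $W=\{0\}$ and with $V_\sC$
equal to the column space of $H_\sC$. We obtain
$$R_{\rm av}\geq c\,D^{-2\beta/d}\min\big\{e^{a\beta/(16d)},\,e^{a/16}\big\}.$$
Since $\log N\leq Ca$, with $C$ depending only on $\beta$ and $d$, the minimum
is at least $N^\delta$ for some $\delta=\delta(\beta,d)>0$.\qed

\subsection{Proof of Theorem \ref{bits}}
For part {\bf (b)}, multiply all capacities by $8$. This multiplies $F$ by $8$,
so the value of $\kappa(2D)$ in the new schedule is the value of
$\kappa(\lceil D/4\rceil)$ in the old one. Proposition~\ref{words} concludes.
\medskip

For part {\bf (a)}, put $D_1=\lceil D/4\rceil$ and $\kappa=\kappa(D_1)$. Let the
draws of observations occur at the times of a Poisson process of rate $1$, and
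let $T$ be the time of draw number $K_{D_1}$. Then $\E T=\kappa$. The draws in
disjoint time windows of length $s$ are i.i.d., and $F$ is monotone, so
$\Pb(T>js)\leq\Pb(T>s)^j$. Summing over $j\geq0$ gives
\begin{equation}\label{nbu}
\Pb(T\leq s)\leq s/\kappa.
\end{equation}
Take $s=\min\{\kappa,N\}/2$, and mark the observations drawn by time $s$. They
are marked independently, with probability $p=1-e^{-s/N}\geq\rho/4$. By
(\ref{nbu}), the set $S$ of nodes that hold a marked observation satisfies
$F(S)<D_1$ with probability at least $1/2$.

We use a distribution with a rare large atom, as is customary in heavy-tailed
mean estimation \citep[see, e.g.,][]{DeLeLuOl16}. Let $u$ be uniform on
$\{-D^{-1/2},D^{-1/2}\}^D$, independent of the marks. Let the marked
observations equal $u/\sqrt p$ and the others equal $0$. Given $u$, the
observations are i.i.d., with $\E\|\bZ\|^2=1$ and mean $\theta=\sqrt p\,u$.

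Condition on the marks and on the internal randomness of the scheme, and suppose
that $F(S)<D_1$. Take a minimum cut between $S$ and $o$. The nodes that can
reach $o$ without using the cut hold only zeros. Their incoming edges either
come from other such nodes or belong to the cut. Hence $\hat\theta$ is a
function of the bits on the cut, and takes at most $2^{D_1-1}\leq2^{D/4}$ values
as $u$ varies.

If $\|\hat\theta-\sqrt p\,u\|^2\leq p/8$, then the signs of $u$ and $\hat\theta$
differ in at most $D/8$ coordinates. For a given value of $\hat\theta$, at most
$2^{0.55D}$ vectors $u$ have this property, since the binary entropy of $1/8$ is
less than $0.55$. So the squared error exceeds $p/8$ with conditional
probability at least $1-2^{-0.2D}\geq1/8$. The maximal risk is therefore at
least $\frac12\cdot\frac18\cdot\frac p8\geq\rho/512$.\qed

\begin{lem}[A technical lemma]\label{tech}
The functions $M\mapsto\log\det(I+M)$ and $M\mapsto\tr[M(I+M)^{-1}]$ are
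nonnegative and subadditive on positive semidefinite matrices.
\end{lem}
\begin{proof}
Nonnegativity is clear. For positive semidefinite $M$ and $M'$, the inequality
$(I+M)^{-1}\preceq I$ gives
$$\frac{\det(I+M+M')}{\det(I+M)}=\det\big(I+M'^{1/2}(I+M)^{-1}M'^{1/2}\big)\leq\det(I+M').$$
Next, $(I+M+M')^{-1}$ is dominated by both $(I+M)^{-1}$ and $(I+M')^{-1}$. Hence
$$\tr\big[(M+M')(I+M+M')^{-1}\big]\leq\tr\big[M(I+M)^{-1}\big]+\tr\big[M'(I+M')^{-1}\big].\qedhere$$
\end{proof}

\end{document}
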